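\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathsf{TV}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Closed-Form Bounds on the Total Variation Distance\\ Between Arbitrary Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total variation distance between two Gaussians is known in closed form up to a constant factor. For mixtures, Davies, Mazumdar, Pal and Rashtchian gave a lower bound in the case of two equally weighted components with a shared covariance. They asked for a matching upper bound, and for an extension to $k$ components with general weights and covariances. We answer both questions. We give an explicit function of the parameters that approximates the distance between any two mixtures of $k$ Gaussians within a factor $e^{O(k^3)}$. The factor does not depend on the dimension, and nothing is assumed about the weights, means or covariances. A second formula is accurate within a factor polynomial in $k$ for all univariate mixtures, and for well-conditioned components in any fixed dimension.
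\end{abstract}

\section{Introduction}

We write $\cN(\mu,\Sigma)$ both for the Gaussian law on $\R^d$ with mean $\mu$ and covariance $\Sigma\succ0$ and for its density. A $k$-component Gaussian mixture is a convex combination of $k$ such densities. The total variation (TV) distance between densities $f$ and $f'$ is
\[
\tv{f-f'}=\frac12\int_{\R^d}|f(x)-f'(x)|\,dx .
\]
It determines the error of the best test between $f$ and $f'$ from one sample, and it is the usual loss in distribution learning. One would therefore like to read it off from the parameters.

For single Gaussians this can be done up to an absolute constant \cite{DMR,AAL}. Mixtures are harder because their components can cancel. Two mixtures may be far closer than any two of their components, and a change in the means may be offset by a change in the covariances. Davies, Mazumdar, Pal and Rashtchian \cite{DMPR} used the characteristic function to prove a closed-form lower bound when both mixtures have two equally weighted components and all four covariances agree. They left open a matching upper bound on all instances, as well as the case of $k$ components with general weights and covariances.

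This paper gives two-sided closed-form bounds for all finite Gaussian mixtures. The main step is to show that groups of components at a small but definite distance from each other can cancel only to a bounded extent, however much cancellation there is inside each group. We prove this by restricting likelihood ratios to a random ellipse, where the question becomes one about entire functions of one variable.

\subsection{Results}

Let $\cF_k$ be the set of mixtures of at most $k$ Gaussians on $\R^d$, and fix distinct $f,f'\in\cF_k$. List the distinct components that occur in either mixture as $g_j=\cN(\mu_j,\Sigma_j)$ for $j\in[n]$, so that $2\le n\le 2k$. If $w_j$ is the weight of $g_j$ in $f$ minus its weight in $f'$, then
\[
F\triangleq f-f'=\sum_{j=1}^n w_jg_j .
\]
For each $a\in[n]$ let $I_a=\{j:\Sigma_j\prec2\Sigma_a\}$. Let $G_a$ be the matrix indexed by $I_a$ with entries
\begin{equation}\label{eq:gram}
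G_a(i,j)=\int\frac{g_ig_j}{g_a}
=\sqrt{\frac{\det\Sigma_a}{\det\Sigma_i\det\Sigma_j\det\Lambda}}\;
\exp\Big(\frac{\nu^T\Lambda^{-1}\nu-t_i-t_j+t_a}{2}\Big),
\end{equation}
where $\Lambda=\Sigma_i^{-1}+\Sigma_j^{-1}-\Sigma_a^{-1}$, $\nu=\Sigma_i^{-1}\mu_i+\Sigma_j^{-1}\mu_j-\Sigma_a^{-1}\mu_a$ and $t_j=\mu_j^T\Sigma_j^{-1}\mu_j$. Distinct Gaussians are linearly independent \cite{YS}, so the Gram matrix $G_a$ is positive definite. We pad $G_a^{-1}$ with zeros to an $n\times n$ matrix and set
\begin{equation}\label{eq:D}
D(f,f')^2\triangleq w^T\Big(\sum_{a=1}^nG_a^{-1}\Big)^{-1}w .
\end{equation}
The sum is positive definite because $a\in I_a$ for every $a$. Our main result is that $D$ is equivalent to the TV distance.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $d,k\ge1$ and all distinct $f,f'\in\cF_k$,
\[
e^{-Ck^3}\,D(f,f')\le\tv{f-f'}\le\sqrt k\,D(f,f').
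\]
\end{thm}

The weights may be arbitrarily small, the means unbounded, the covariances ill-conditioned, and the components arbitrarily close. Like the TV distance, $D$ is affine invariant. Evaluating it takes $O(k^3)$ determinants, matrix inversions and exponentials.

In fixed dimension the factor can be reduced to a polynomial in $k$. Let $\sigma_a^2$ be the largest eigenvalue of $\Sigma_a$, and let $\kappa$ be the largest of the condition numbers of $\Sigma_1,\dots,\Sigma_n$. Note that $\kappa$ places no restriction on the ratios $\sigma_a/\sigma_b$. For $\beta>0$ put $h_a=\sigma_a(n\kappa)^{-\beta}$ and $S_{aij}=h_a^2I+\Sigma_i+\Sigma_j$, and define
\begin{equation}\label{eq:Dbeta}
D_\beta(f,f')^2\triangleq\sum_{a,i,j}w_iw_j\,\frac{h_a^d}{\sqrt{\det S_{aij}}}\,
\exp\Big(-\frac12(\mu_i-\mu_j)^TS_{aij}^{-1}(\mu_i-\mu_j)\Big).
\end{equation}

\begin{thm}\label{thm:poly}
For every $d$ there are constants $\beta$ and $C_d$ such that, for all $k$ and all distinct $f,f'\in\cF_k$,
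\[
\frac{D_\beta(f,f')}{\sqrt{8k}}\le\tv{f-f'}\le(2k\kappa)^{C_d}\,D_\beta(f,f').
\]
\end{thm}

On the line $\kappa=1$, so the loss is polynomial in $k$ for all univariate mixtures. The same holds in any fixed dimension for spherical components with arbitrary variances.

For two equally weighted components we obtain a simpler expression. We allow each mixture its own covariance, and choose coordinates in which the first covariance is the identity.

\begin{thm}\label{thm:two}
Let $f=\frac12\cN(\mu-m,I)+\frac12\cN(\mu+m,I)$ and $f'=\frac12\cN(\mu'-m',\Sigma')+\frac12\cN(\mu'+m',\Sigma')$. Put $r^2=|m|^2+|m'|^2$ and $T=(mm^T-m'm'^T)/\sqrt{1+r^2}$. Then, with absolute constants,
\[
\tv{f-f'}=\Theta\Big(\min\big\{1,\ |\mu-\mu'|+\|I-\Sigma'+T\|_F+\min\{1,r^2\}\|T\|_F\big\}\Big).
\]
In particular, if $\Sigma'=I$ and the sign of $m'$ is chosen so that $m^Tm'\ge0$, then
\begin{equation}\label{eq:shared}
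\tv{f-f'}=\Theta\Big(\min\big\{1,\ |\mu-\mu'|+\min\{1,r\}\,|m-m'|\big\}\Big).
\end{equation}
\end{thm}

\subsection{Related Work}

We first compare with the main theorem of \cite{DMPR}, in the coordinates of Eq.~\eqref{eq:shared}. Let $s=2\max\{|m|,|m'|\}$, and let $\Delta$ be the largest displacement of a component mean under the better of the two matchings. That theorem gives the lower bound $\Omega(\min\{1,s\Delta\})$ if $\Delta/2\le s=O(1)$, and $\Omega(\min\{1,\Delta\})$ otherwise. Both bounds follow from Eq.~\eqref{eq:shared}, since $s=\Theta(r)$, $\Delta\le|\mu-\mu'|+|m-m'|$ and $|m-m'|\le s$.

For $k$ components with identity covariance and bounded means, Doss, Wu, Yang and Zhou \cite{DWYZ} characterize the Hellinger, KL and $\chi^2$ divergences by $2k-1$ moment tensors, with dimension-free constants. For unequal covariances, the closest result is the strong observability theorem of Liu and Moitra \cite{LM}. For constant $k$, it says that the TV distance and the distance between the first $O_k(1)$ Hermite moments agree up to logarithmic factors in the distance. It requires the mixtures to be in regular form, meaning that the components are neither far apart nor badly conditioned. Theorem~\ref{thm:main} needs no such hypothesis, loses no logarithm, and has an explicit dependence on $k$. We borrow two ideas from \cite{LM}: annihilating components with differential operators, and reducing to groups of very close components.

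More recently, Nguyen, Le, Rinaldo and Ho \cite{NLRH1,NLRH2} bounded distances between mixtures from below by Wasserstein distances between their mixing measures, with explicit dependence on the separation. Their results for unequal covariances concern a fixed dimension and a compact parameter set. Jung and Gao \cite{JG} compare the TV and Hellinger distances of location mixtures with bounded means. Algorithms that approximate the TV distance to small relative error are known for two Gaussians \cite{BFS} and for mixtures of discrete product distributions \cite{BCFM}. We are not aware of an earlier closed-form bound that is two-sided on all of $\cF_k$, even for $k=2$.

Several of our tools are classical. The matrix in Eq.~\eqref{eq:D} is a parallel sum, in the sense of Anderson and Duffin \cite{AD}, of forms that are infinite off a coordinate subspace. Eq.~\eqref{eq:Dbeta} is a sum of squared maximum mean discrepancies \cite{GBRSS}. Lemma~\ref{lem:growth} is an inequality of Tur\'an--Nazarov type \cite{Naz}, and Wronskians were used to count the zeros of similar sums by Voorhoeve and van der Poorten \cite{VP}. The random ellipse is the Gaussian rotation of Maurey and Pisier \cite{Pis}.

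\subsection{Tightness of the TV distance bound}\label{sec:tight}

For fixed $k$, Theorem~\ref{thm:main} is tight up to a constant on every instance. One instance left undecided in \cite{DMPR} is $f=\frac12\cN(u,I)+\frac12\cN(-u,I)$ and $f'=\frac12\cN(4u,I)+\frac12\cN(-2u,I)$ with $|u|\le1$, where their lower bound is $\Omega(|u|^2)$. By Eq.~\eqref{eq:shared}, the distance is $\Theta(|u|)$.

The formula $D$ must lose a factor exponential in $k$. Let $k$ be odd, let $\gamma=\cN(0,1)$, and take the $n=k+1$ components $\cN(j\varepsilon,1)$ for $0\le j\le k$. As $\varepsilon\to0$, their normalized finite differences converge to $\gamma,\gamma',\dots,\gamma^{(k)}$. Hence suitable combinations $F_\varepsilon$, with coefficients summing to zero, converge to $x^k\gamma$. Each $F_\varepsilon$ is a multiple of a difference of two members of $\cF_k$. In the basis of finite differences, all the forms $G_a$ have the same positive definite limit. So the ratio $\tv{f-f'}/D(f,f')$ tends to
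\[
\frac{\sqrt n}{2}\cdot\frac{\E|X|^k}{(\E X^{2k})^{1/2}}=2^{-k/2+O(\log k)},\qquad X\sim\gamma .
\]
This is the reason for using a different formula in Theorem~\ref{thm:poly}.

\subsection{Preliminaries}

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except in Section~\ref{sec:poly}. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma=\cN(0,I)$. The norm $\|\cdot\|_1$ refers to Lebesgue measure, while $\|\phi\|_{p,\gamma}=(\int|\phi|^p\gamma)^{1/p}$ for every $p>0$. We use two known results.

\begin{lemma}[{\cite{DMR}, \cite[Theorem 1.8]{AAL}}]\label{lem:single}
In every dimension,
\[
\tv{\cN(\mu_1,\Sigma_1)-\cN(\mu_2,\Sigma_2)}\asymp
\min\big\{1,\ |\Sigma_1^{-1/2}(\mu_1-\mu_2)|+\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\big\}.
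\]
\end{lemma}

\begin{lemma}[Hypercontractivity \cite{Nel}]\label{lem:nelson}
Let $U_\rho\phi(x)=\E\,\phi(\rho x+\sqrt{1-\rho^2}\,Y)$ with $Y\sim\gamma$. If $|\rho|\le1/2$, then $\|U_\rho\phi\|_{5,\gamma}\le\|\phi\|_{2,\gamma}$.
\end{lemma}

\paragraph{Organization.} Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:one} contains the estimates in one variable, and Section~\ref{sec:high} derives Theorems~\ref{thm:main} and~\ref{thm:poly} from them. Two lemmas are proved in Appendix~\ref{app:one}, and Theorem~\ref{thm:two} is proved in Appendix~\ref{app:two}.

\section{Technical Overview}\label{sec:overview}

The quantity $D^2$ is the least value of $\sum_a\int(F^{(a)})^2/g_a$ over all ways of splitting $F$ into pieces $F^{(a)}$ spanned by the components in $I_a$. The upper bound in Theorem~\ref{thm:main} is then the Cauchy--Schwarz inequality. For the lower bound it is enough to exhibit one good splitting. We group the components into clusters of small diameter that are at distance $\Omega(1/n)$ from one another. We must then bound the part $F_A$ of $F$ that belongs to a cluster $A$ in terms of $\|F\|_1$.

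After an affine map, the members of $A$ are close to $\gamma$. Let $X,Y\sim\gamma$ be independent. Every point $X\cos\theta+Y\sin\theta$ has law $\gamma$, so averaging over this ellipse costs nothing in the dimension. Along the ellipse, $F/\gamma$ is a sum $u=\sum_jw_je^{q_j(\theta)}$, where the $q_j$ are trigonometric polynomials of degree at most two.

There is a differential operator of order less than $n$ that maps $u$ to its part $u_A$. Its coefficients are ratios of trigonometric polynomials of degree at most $n^2$. They are difficult to estimate on the real axis, where the denominator can be arbitrarily small. Far from the axis, the gaps between clusters are magnified, and a recursion expresses the operator using division only by these gaps. We estimate it there and return to the axis using the bound on the degree. This controls a small fractional moment of $F_A/\gamma$, and hypercontractivity raises the exponent to two.

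For Theorem~\ref{thm:poly}, what matters is that the logarithm of the resulting loss is polynomial in $n$. Gaussian tails absorb such a loss within polynomially many standard deviations. Each $F_A$ is therefore localized, up to polynomial factors, in both space and frequency. It follows that a single Gaussian bump detects a polynomial fraction of $\|F\|_1$.

\section{Lower Bounds for 1-Dimensional Exponential Sums}\label{sec:one}

In this section $q_1,\dots,q_n$ are real trigonometric polynomials of degree at most two, no two of which differ by a constant. For real $w_j$ and $A\subseteq[n]$, let
\[
u=\sum_{j=1}^nw_je^{q_j},\qquad u_A=\sum_{a\in A}w_ae^{q_a}.
\]
For a $2\pi$-periodic function $\phi$ we write $\av{\phi}$ for its average over a real period. If $\phi$ is entire, we also set
\[
\|\phi\|_\infty=\max_{\theta\in\R}|\phi(\theta)|,\qquad
[\phi]=\|\phi'\|_\infty,\qquad
\|\phi\|_*=\max_{|\operatorname{Im}\theta|\le2}|\phi(\theta)| .
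\]
The first estimate says that a sum with slowly varying exponents is nowhere much larger than its geometric mean.

\begin{lemma}\label{lem:growth}
Suppose that $[q_a]\le M$ for all $a\in A$. For every real interval $J$ of length $\pi/3$, and hence also for $J=[0,2\pi]$,
\[
\log\|u_A\|_*\le\frac1{|J|}\int_J\log|u_A|+C(n^{5/2}+M).
\]
\end{lemma}

The second says that the other terms cannot cancel $u_A$. It requires no upper bound on the exponents outside $A$, and no separation within $A$ or within its complement $A^c$.

\begin{lemma}\label{lem:separate}
Let $\emptyset\ne A\ne[n]$ and $0<\eta\le1$. Suppose that $[q_a]\le M$ and $[q_a-q_b]\ge\eta$ for all $a\in A$ and $b\in A^c$. Then
\[
\|u_A\|_*\le e^{C(n^{5/2}+M)}\,\eta^{-Cn^2}\av{|u|}.
\]
\end{lemma}

Both proofs use the following standard facts.

\begin{lemma}\label{lem:trig}
Let $P\not\equiv0$ be a complex trigonometric polynomial of degree at most $N$.
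\begin{enumerate}
\item[(a)] For all complex $\theta$, $|P(\theta)|\le e^{N|\operatorname{Im}\theta|}\|P\|_\infty$.
\item[(b)] We have $\av{\log|P|}\ge\log\|P\|_\infty-N\log4$. If $|P|\le t$ on at least half of a real period, then $\|P\|_\infty\le16^Nt$.
\item[(c)] Modulo $2\pi$, $P$ has at most $2N$ zeros $\zeta$ counted with multiplicity, and
\[
|P'(\theta)/P(\theta)|\le CN+C\sum_\zeta\operatorname{dist}(\theta,\zeta+2\pi\mathbb Z)^{-1}.
\]
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:growth} and~\ref{lem:trig} are proved in Appendix~\ref{app:one}. Here we set up the differential operators and prove Lemma~\ref{lem:separate}.

The functions $e^{q_j}$ are linearly independent. Indeed, along a generic vertical half-line, $\operatorname{Re}(q_i-q_j)$ tends to $+\infty$ or $-\infty$ for all $i\ne j$, so one term dominates any nontrivial combination. Since these functions are analytic, the Wronskian $W_S$ of $(e^{q_j})_{j\in S}$ is not identically zero for any $S\subseteq[n]$. The $l$-th derivative of $e^{q_j}$ is $e^{q_j}$ times a trigonometric polynomial of degree at most $2l$. Therefore
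\[
W_S=P_S\prod_{j\in S}e^{q_j},
\]
where $P_S\not\equiv0$ is a real trigonometric polynomial of degree at most $n^2$, and $P_\emptyset=1$.

Let $\cL_S$ be the monic differential operator of order $|S|$, with meromorphic coefficients, that annihilates $e^{q_j}$ for all $j\in S$. Thus $\cL_S\phi$ is the Wronskian of these functions and $\phi$, divided by $W_S$. For $j\notin S$ we have $\cL_Se^{q_j}=\pm W_{S\cup\{j\}}/W_S$. Monic operators of the same order with the same kernel are equal, which gives the Frobenius factorization
\begin{equation}\label{eq:frob}
\cL_{S\cup\{j\}}=(\partial-r_{S,j})\,\cL_S,\qquad
r_{S,j}=q_j'+\frac{P'_{S\cup\{j\}}}{P_{S\cup\{j\}}}-\frac{P_S'}{P_S}.
\end{equation}

\begin{claim}\label{cl:operator}
Under the hypotheses of Lemma~\ref{lem:separate}, put $P=P_{[n]}$ and $B=n(1+M)/\eta$. There are trigonometric polynomials $N_0,\dots,N_{n-1}$ of degree at most $n^2$ such that
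\[
Pu_A=\sum_{l<n}N_l\,u^{(l)}\qquad\text{and}\qquad\|N_l\|_\infty\le B^{Cn^2}\|P\|_\infty .
\]
\end{claim}

\begin{proof}
There is exactly one operator $\mathcal D$ of order less than $n$ that fixes $e^{q_a}$ for $a\in A$ and annihilates $e^{q_b}$ for $b\in A^c$. Dividing the $j$-th of these equations by $e^{q_j}$ and applying Cramer's rule, we get $\mathcal D=\sum_l(N_l/P)\partial^l$ with $\deg N_l\le n^2$. It remains to bound the $N_l$.

\emph{Step 1: a second expression for $\mathcal D$.} Order $A$ and $A^c$. Call $S$ admissible if it is the union of an initial segment of $A$ and an initial segment of $A^c$. There are at most $n^2$ admissible sets. Suppose $S$ is admissible and contains neither $A$ nor $A^c$, and let $a\in A$ and $b\in A^c$ be the next elements. By Eq.~\eqref{eq:frob}, we have the Neville--Aitken type recursion
\begin{equation}\label{eq:neville}
\cL_S=\frac{1}{r_{S,b}-r_{S,a}}\big(\cL_{S\cup\{a\}}-\cL_{S\cup\{b\}}\big).
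\end{equation}
Start from the identity $\cL_\emptyset$, and apply this rule until every set $S$ that occurs contains $A$ or $A^c$. We obtain at most $2^n$ terms, each of order less than $n$. Each term is $\pm\cL_S$ divided by a product of differences $r_{S',b}-r_{S',a}$, with one difference for each element added on the way to $S$.

The terms with $S\supseteq A^c$ annihilate every $e^{q_b}$, and the remaining terms annihilate every $e^{q_a}$. Since all the terms add up to the identity, the sum of those with $S\supseteq A^c$ is $\mathcal D$.

\emph{Step 2: estimates far from the real axis.} Let $\rho=B^{C_1}$ for a large constant $C_1$, and consider the line $\operatorname{Im}\theta=\log\rho$. On this line $z=e^{-\ii\theta}$ has modulus $\rho$. For $a\in A$ and $b\in A^c$ we can write
\[
(q_b-q_a)'=\alpha_2z^2+\alpha_1z+\bar\alpha_1z^{-1}+\bar\alpha_2z^{-2},\qquad|\alpha_1|+|\alpha_2|\asymp[q_a-q_b].
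\]
We have $|\alpha_2z+\alpha_1|\ge c\varepsilon(|\alpha_1|+|\alpha_2|)$ unless $\alpha_2z$ and $-\alpha_1$ are nonzero and make an angle less than $\varepsilon$. Take $\varepsilon$ to be a small multiple of $n^{-2}$. The polynomials $P_S$ with $S$ admissible have at most $2n^4$ zeros per period in total. Hence there is a subset $\mathcal G$ of the line, filling at least half of each period, such that every $\theta\in\mathcal G$ has two properties:
\begin{enumerate}
\item[(i)] $|(q_b-q_a)'(\theta)|\ge(c\rho n^{-2}-C)[q_a-q_b]$ for all $a\in A$ and $b\in A^c$;
\item[(ii)] $\theta$ is at distance at least $2cn^{-4}$ from the zeros of $P_S$ for every admissible $S$.
\end{enumerate}

Fix $\theta\in\mathcal G$. By (ii) and Lemma~\ref{lem:trig}(c), $|P_S'/P_S|\le Cn^6$ on the disc of radius $cn^{-4}$ about $\theta$. The hypotheses give $1+[q_b]\le1+M+[q_a-q_b]\le B[q_a-q_b]$. Since $B\ge n\ge2$, for large $C_1$ every denominator in Eq.~\eqref{eq:neville} satisfies
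\begin{equation}\label{eq:denominator}
|r_{S,b}(\theta)-r_{S,a}(\theta)|\ge(c\rho n^{-2}-C-Cn^6B)[q_a-q_b]\ge B[q_a-q_b]\ge1+[q_b].
\end{equation}
On the same disc, $|r_{S,j}|\le B^C(1+[q_j])$ whenever $S$ and $S\cup\{j\}$ are admissible. Expand $\cL_S$ one factor at a time with Eq.~\eqref{eq:frob}. At each step apply Cauchy's estimate, shrinking the disc by a $1/n$ fraction of its original radius. This bounds the coefficients of $\cL_S$ at $\theta$ by
\[
B^{Cn}\prod_{j\in S}(1+[q_j]).
\]
A factor with $j\in A$ is at most $B$. By Eq.~\eqref{eq:denominator}, a factor with $j\in A^c$ is cancelled by the denominator of the step at which $j$ was added, and all other denominators have modulus at least one. So the coefficients of $\mathcal D$ at $\theta$ are at most $B^{Cn}$ in modulus.

\emph{Step 3: returning to the real axis.} By Step 2 and Lemma~\ref{lem:trig}(a), $|N_l|\le B^{Cn}\rho^{n^2}\|P\|_\infty$ on $\mathcal G$. Apply parts (b) and (a) of that lemma to the trigonometric polynomial $t\mapsto N_l(t+\ii\log\rho)$. They give $\|N_l\|_\infty\le B^{Cn}(16\rho^2)^{n^2}\|P\|_\infty$, as required.
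\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
We may assume $u_A\not\equiv0$. Multiply the identity of Claim~\ref{cl:operator} by $Pu_A$ and integrate by parts. Cauchy's estimate on unit discs and Lemma~\ref{lem:trig}(a) give
\[
\av{P^2u_A^2}=\sum_{l<n}(-1)^l\av{u\cdot(N_lPu_A)^{(l)}}\le B^{Cn^2}\|P\|_\infty^2\,\|u_A\|_*\av{|u|}.
\]
In the other direction, Jensen's inequality and Lemmas~\ref{lem:growth} and~\ref{lem:trig}(b) give
\[
\av{P^2u_A^2}\ge\exp\big(2\av{\log|P|}+2\av{\log|u_A|}\big)\ge e^{-C(n^{5/2}+M)}\|P\|_\infty^2\,\|u_A\|_*^2 .
\]
The lemma follows by comparing the two bounds, since $(1+M)^{n^2}\le n^{2n^2}e^{M}$ and $n^2\log n\lesssim n^{5/2}$.
\end{proof}

\section{Bounds on TV Distance of \textit{d}-Dimensional Mixtures}\label{sec:high}

Let $X,Y\sim\gamma$ be independent and put $X_\theta=X\cos\theta+Y\sin\theta$. For a quadratic polynomial $Q(x)=\frac12x^TVx+v^Tx+\text{const}$ with $V$ symmetric, define $\|Q\|^2=\|V\|_F^2+|v|^2$. Then $q(\theta)=Q(X_\theta)$ is a trigonometric polynomial of degree at most two. We first check that $[q]$ is typically of order $\|Q\|$, whatever the dimension.

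\begin{lemma}\label{lem:ellipse}
If $\|Q\|=1$, then $\E\,e^{[q]/10}\le C$ and $\E\,[q]^{-1/2}\le C$.
\end{lemma}

\begin{proof}
For real $\theta$, the pair $(X_\theta,\partial_\theta X_\theta)$ has the law of $(X,Y)$. Thus $q'(\theta)$ has the law of $\xi=q'(0)=(VX+v)^TY$. We have
\[
\E\,e^{\pm\xi/2}=\E\,e^{|VX+v|^2/8}\le e^{|v|^2/4}\det(I-V^2/2)^{-1/2}\le C .
\]
Bounding each Fourier coefficient of $q'$ gives $[q]\le5\av{|q'|}$. The first assertion now follows from Jensen's inequality.

For the second, use $[q]\ge|\xi|$ and integrate over $Y$ to get $\E[q]^{-1/2}\le C\,\E|VX+v|^{-1/2}$. In an eigenbasis of $V$, we can write $|VX+v|^2=\sum_j\pi_jZ_j^2$. Here $\pi$ is a probability vector, and each $Z_j$ is a normal variable, possibly constant, with $\E Z_j^2=1$. Such variables have uniformly bounded densities on $[-1/2,1/2]$, so $\E|Z_j|^{-1/2}\le C$. Convexity of $t\mapsto t^{-1/4}$ finishes the proof.
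\end{proof}

Fix a sufficiently small absolute constant $\delta>0$. Join $i,j\in[n]$ by an edge if $\tv{g_i-g_j}\le\delta/n$, and call the connected components of this graph \emph{clusters}. Two members of a cluster are within TV distance $\delta$. For a cluster $A$, write $F_A=\sum_{a\in A}w_ag_a$.

\begin{lemma}\label{lem:cluster}
Let $A$ be a cluster, and let $g=\cN(\mu,\Sigma)$ satisfy $\tv{g-g_a}\le2\delta$ for all $a\in A$. Then $\Sigma_a\prec2\Sigma$ for all $a\in A$, and
\begin{equation}\label{eq:cluster}
\Big(\int F_A^2/g\Big)^{1/2}\le e^{Cn^3}\|F\|_1 .
\end{equation}
Moreover, in coordinates where $g=\gamma$, the entire function $\ell_A=F_A/\gamma$ satisfies
\begin{equation}\label{eq:complex}
\E\,|\ell_A(X\cosh2+\ii Y\sinh2)|\le e^{Cn^3}\|F\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
By affine invariance, assume $g=\gamma$. Let $Q_j=\log(g_j/\gamma)$, which has $V=I-\Sigma_j^{-1}$ and $v=\Sigma_j^{-1}\mu_j$. For $a\in A$, Lemma~\ref{lem:single} gives $|\mu_a|+\|\Sigma_a-I\|_F\le C\delta$. Hence $\Sigma_a\prec2I$ and $\|Q_a\|\le C\delta$.

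If $\|Q_a-Q_b\|=t\le1/10$, then $|\mu_a-\mu_b|+\|\Sigma_a-\Sigma_b\|_F\le Ct$, and so $\tv{g_a-g_b}\le Ct$. It follows that $\|Q_a-Q_b\|\ge c\delta/n$ for all $a\in A$ and $b\in A^c$.

Put $q_j(\theta)=Q_j(X_\theta)$. By Lemma~\ref{lem:ellipse}, almost surely no two of these differ by a constant. In the notation of Section~\ref{sec:one},
\[
u(\theta)=(F/\gamma)(X_\theta),\qquad u_A(\theta)=\ell_A(X_\theta),\qquad\E\av{|u|}=\|F\|_1 .
\]
Let $M=\max_{a\in A}[q_a]$, and let $\eta$ be the minimum of $1$ and all $[q_a-q_b]$ with $a\in A$ and $b\in A^c$. Let $C_0\ge1$ be a constant for which Lemmas~\ref{lem:growth} and~\ref{lem:separate} hold. For $\delta$ small in terms of $C_0$, summing the bounds of Lemma~\ref{lem:ellipse} gives
\begin{equation}\label{eq:moments}
\E\,e^{10C_0M}\le Cn,\qquad\E\,\eta^{-1/2}\le Cn^{5/2}.
\end{equation}

\emph{Step 1: a small moment.} Let $p_0$ be the largest power of two with $p_0\le1/(6C_0n^2)$. If $A\ne[n]$, then Lemma~\ref{lem:separate} gives
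\[
|\ell_A(X)|=|u_A(0)|\le e^{C_0n^{5/2}}\cdot e^{C_0M}\cdot\eta^{-C_0n^2}\cdot\av{|u|}.
\]
Raise this to the power $p_0$ and apply H\"older's inequality to the three random factors, each with exponent $3$. By Eq.~\eqref{eq:moments} and $3p_0\le1$, we get $\E|\ell_A(X)|^{p_0}\le Cn^2e^{p_0C_0n^{5/2}}\|F\|_1^{p_0}$. Since $1/p_0\lesssim n^2$,
\begin{equation}\label{eq:small}
\|\ell_A\|_{p_0,\gamma}\le e^{Cn^{5/2}}\|F\|_1 .
\end{equation}
If $A=[n]$, this bound follows directly from Jensen's inequality.

\emph{Step 2: doubling the exponent.} Let $0<p\le1$, $\phi=|\ell_A|^{p/2}$ and $J=[\pi/3,2\pi/3]$. Lemma~\ref{lem:growth} shows that
\[
\log\phi(X)\le\frac1{|J|}\int_J\log\phi(X_\theta)\,d\theta+\frac{pC_0}2(n^{5/2}+M).
\]
Take the expectation over $Y$, and apply Jensen's inequality to each of the two terms. This gives, almost surely,
\[
\phi(X)\le e^{pC_0n^{5/2}/2}\cdot\E_Y\,e^{pC_0M/2}\cdot\frac1{|J|}\int_JU_{\cos\theta}\phi(X)\,d\theta .
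\]
On $J$ we have $|\cos\theta|\le1/2$, so the last factor has $L^5(\gamma)$ norm at most $\|\phi\|_{2,\gamma}$ by Lemma~\ref{lem:nelson}. The middle factor has $L^{20}(\gamma)$ norm at most $(Cn)^{p/20}$ by Eq.~\eqref{eq:moments}. As $\frac14=\frac15+\frac1{20}$, H\"older's inequality bounds $\|\phi\|_{4,\gamma}$. Raising the result to the power $2/p$ yields
\[
\|\ell_A\|_{2p,\gamma}\le e^{Cn^{5/2}}\|\ell_A\|_{p,\gamma}.
\]
We apply this for $p=p_0,2p_0,\dots,1$, which is $O(\log n)$ times. Together with Eq.~\eqref{eq:small}, this proves Eq.~\eqref{eq:cluster}.

Finally, the left side of Eq.~\eqref{eq:complex} is $\E|u_A(2\ii)|$. By Lemma~\ref{lem:growth} and Jensen's inequality, it is at most $e^{C_0n^{5/2}}\E[e^{C_0M}\av{|u_A|}]$. The Cauchy--Schwarz inequality and Eqs.~\eqref{eq:moments} and~\eqref{eq:cluster} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

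Consider decompositions $w=\sum_aw^{(a)}$ in which $w^{(a)}$ is supported on $I_a$, and write $F^{(a)}=\sum_jw^{(a)}_jg_j$. We claim that
\begin{equation}\label{eq:variational}
D^2=\min\sum_a(w^{(a)})^TG_aw^{(a)}=\min\sum_a\int\frac{(F^{(a)})^2}{g_a}.
\end{equation}
Let $y=(\sum_aG_a^{-1})^{-1}w$, so that $\sum_ay^TG_a^{-1}y=D^2$. For any decomposition, the Cauchy--Schwarz inequality gives
\[
D^2=\sum_ay^Tw^{(a)}\le D\Big(\sum_a(w^{(a)})^TG_aw^{(a)}\Big)^{1/2}.
\]
Equality holds for $w^{(a)}=G_a^{-1}y$, which proves the claim.

\paragraph{Upper bound.} For the minimizing decomposition,
\[
2\tv{f-f'}\le\sum_a\|F^{(a)}\|_1\le\sum_a\Big(\int\frac{(F^{(a)})^2}{g_a}\Big)^{1/2}\le\sqrt n\,D\le\sqrt{2k}\,D .
\]

\paragraph{Lower bound.} Choose a representative $a$ from each cluster $A$. Lemma~\ref{lem:cluster} applies with $g=g_a$, and in particular $A\subseteq I_a$. We may therefore take $F^{(a)}=F_A$ for the representatives, and $F^{(a)}=0$ for all other indices. Eqs.~\eqref{eq:variational} and~\eqref{eq:cluster} give
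\[
D\le\sqrt n\,e^{Cn^3}\|F\|_1\le e^{C'k^3}\tv{f-f'}
\]
for an absolute constant $C'$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}\label{sec:poly}

In this subsection constants may depend on $d$. Put $N=n\kappa\ge2$ and $\widehat F(\xi)=\int e^{\ii\xi^Tx}F(x)\,dx$. A Gaussian integral shows that
\[
D_\beta^2=\sum_a\E_{\xi\sim\cN(0,h_a^{-2}I)}|\widehat F(\xi)|^2 .
\]
Since $|\widehat F|\le\|F\|_1=2\tv{f-f'}$, the lower bound on the TV distance follows. The same representation gives, for all $a\in[n]$ and $x_1\in\R^d$,
\begin{equation}\label{eq:bump}
\Big|\int F(x)e^{-|x-x_1|^2/(2h_a^2)}dx\Big|
=\big|\E_{\xi\sim\cN(0,h_a^{-2}I)}\,e^{-\ii\xi^Tx_1}\widehat F(\xi)\big|\le D_\beta .
\end{equation}
For the upper bound, scale $w$ so that $\|F\|_1=1$. We will find $a$ and $x_1$ for which the left side of Eq.~\eqref{eq:bump} is at least $N^{-C}$.

\paragraph{Step 1: localizing each cluster.} From now on $a$ ranges over representatives of the clusters, and $F_a$ denotes the corresponding $F_A$. The complex vector in Eq.~\eqref{eq:complex} has density at least $ce^{-|z|^2/26}$ on $\mathbb C^d$. The sub-mean value inequality on unit balls therefore gives $|\ell_A(z)|\le e^{Cn^3}e^{|z|^2/13}$. Multiplying by $|\gamma(z)|$ and returning to the original coordinates, we obtain
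\begin{equation}\label{eq:envelope}
|F_a(x+\ii y)|\le K\sigma_a^{-d}\exp\Big(-\frac{|x-\mu_a|^2}{4\sigma_a^2}+\frac{\kappa|y|^2}{\sigma_a^2}\Big),\qquad K=e^{CN^3}.
\end{equation}
Shifting the contour of integration to $y=\sigma_a^2\xi/(2\kappa)$ gives $|\widehat F_a(\xi)|\le CKe^{-\sigma_a^2|\xi|^2/(4\kappa)}$. Let $\varepsilon=1/(10n^2)$, and let $R=CN^2$ with $C$ large. If $\mathcal B_a$ is the ball of radius $R\sigma_a$ about $\mu_a$, then
\begin{equation}\label{eq:tails}
\int_{\R^d\setminus\mathcal B_a}|F_a|\le\varepsilon,\qquad
\int_{|\xi|>R/\sigma_a}|\widehat F_a|\le\varepsilon\sigma_a^{-d}.
\end{equation}

\paragraph{Step 2: locating the mass.} Define the local scale $\varrho(x)=\min_a(\sigma_a+|x-\mu_a|)$, and let $L=Cn^3R$ with $C$ large. Call $x$ \emph{regular} if $\sigma_a/L\le\varrho(x)\le L\sigma_a$ for some $a$. We show that the regular points carry at least half of $\|F\|_1$.

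Let $s_1<\dots<s_m$ be the distinct values of $\sigma_a$, and set $s_{m+1}=\infty$. Every irregular point lies in one of the sets
\[
\Gamma_j=\{x:Ls_j<\varrho(x)<s_{j+1}/L\},\qquad j\in[m].
\]
Fix $j$ with $\Gamma_j\ne\emptyset$. Write $F=F^-+F^+$, where $F^-$ is the sum of the $F_a$ with $\sigma_a\le s_j$. For these $a$ the ball $\mathcal B_a$ misses $\Gamma_j$, so $\int_{\Gamma_j}|F^-|\le n\varepsilon$. If $j=m$, then $F^+=0$.

If $j<m$, let $s=s_{j+1}$. Let $\mathcal O$ be the union of the balls of radius $s/L$ about those $\mu_a$ with $\sigma_a\le s_j$. It contains $\Gamma_j$. Since $Ls_j<s/L$, it also contains the corresponding balls $\mathcal B_a$. With $t=\int_{\mathcal O}|F^+|$, it follows that $\|F^+\|_1\le t+1+n\varepsilon$. By Fourier inversion and Eq.~\eqref{eq:tails},
\[
\sup|F^+|\le C(R/s)^d\|F^+\|_1+n\varepsilon s^{-d}\le C(R/s)^d(t+3).
\]
The volume of $\mathcal O$ is at most $Cn(s/L)^d$, so $t\le Cn(R/L)^d(t+3)$. By the choice of $L$, this forces $t\le\varepsilon$. Summing over $j$, the irregular points carry mass at most $n(n+1)\varepsilon\le1/2$.

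Consequently, for some $a$ the set $\{\sigma_a/L\le\varrho\le L\sigma_a\}$ carries mass at least $1/(2n)$. Dilate space so that $\sigma_a=1$, which changes neither $\|F\|_1$ nor $D_\beta$. The set then has volume at most $CnL^d$. It thus contains a point $x_0$ with
\[
\varrho(x_0)\ge1/L\qquad\text{and}\qquad|F(x_0)|\ge N^{-C}.
\]

\paragraph{Step 3: a ball on which $F$ has one sign.} Write $\varrho=\varrho(x_0)$, and let $z\in\mathbb C^d$ satisfy $|z-x_0|\le\varrho/(16\sqrt\kappa)$. For each representative $b$, either $\sigma_b\ge\varrho/2$ or $|x_0-\mu_b|\ge\varrho/2$. The exponent in Eq.~\eqref{eq:envelope} is at most $1/64$ in the first case, and at most $-c\varrho^2/\sigma_b^2$ in the second. In both cases $|F_b(z)|\le CK\varrho^{-d}$. Hence $|F|\le e^{CN^3}$ on the complex ball of radius $r_0=1/(16L\sqrt\kappa)$ about $x_0$.

Let $\mathcal B$ be the closed real ball of radius $r_0/2$ about $x_0$. By Cauchy's estimates, the Taylor polynomial $\Pi$ of $F$ at $x_0$ of degree $CN^3$ approximates $F$ on $\mathcal B$ to within $|F(x_0)|/10$. Markov's inequality for balls \cite{Kel} states that
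\[
\max_{\mathcal B}|\nabla\Pi|\le\frac{(\deg\Pi)^2}{r_0/2}\max_{\mathcal B}|\Pi| .
\]
So, near a maximizer of $|\Pi|$, the ball $\mathcal B$ contains a ball of radius $N^{-C}$ on which $|\Pi|\ge\frac12\max_{\mathcal B}|\Pi|\ge\frac12|F(x_0)|$. On this smaller ball $F$ has constant sign, and $|F|\ge0.4|F(x_0)|$.

Let $x_1$ be its center, and recall that $h_a=N^{-\beta}$. None of the constants so far depends on $\beta$. For $\beta\ge C$, the left side of Eq.~\eqref{eq:bump} is at least
\[
cN^{-C-\beta d}-\exp\big(-N^{2(\beta-C)}/2\big).
\]
If $\beta$ is large in terms of $d$, then for all $N\ge2$ the second term is at most half of the first. Hence $D_\beta\ge N^{-C_d}$, which proves the theorem. \qed

\section{Conclusion and Open Questions}

For each fixed $k$, the TV distance between Gaussian mixtures is given by an explicit formula up to a constant factor, uniformly in the dimension and in all the parameters. The dependence on $k$ is not settled. The worst-case loss of $D$ lies between $2^{\Omega(k)}$ and $e^{O(k^3)}$, and we do not know its true order. It would also be interesting to remove the condition number from Theorem~\ref{thm:poly}, or to find a formula for general covariances whose loss is polynomial in $k$ and independent of $d$. Finally, Eq.~\eqref{eq:variational} defines an upper bound on the TV distance for mixtures from any family. Our lower bound relies on the rotation invariance of Gaussians, and it remains to determine for which other families it holds.

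\begin{thebibliography}{99}\small

\bibitem{AD} W.~N. Anderson and R.~J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.} 26, 1969.

\bibitem{AAL} J.~Arbas, H.~Ashtiani and C.~Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. arXiv:2303.04288, 2023.

\bibitem{BCFM} A.~Bhattacharyya, G.~Cormode, Y.~Fu and K.~S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

\bibitem{BFS} A.~Bhattacharyya, W.~Feng and P.~Srivastava. Approximating the total variation distance between Gaussians. arXiv:2503.11099, 2025.

\bibitem{DMPR} S.~Davies, A.~Mazumdar, S.~Pal and C.~Rashtchian. Lower bounds on the total variation distance between mixtures of two Gaussians. arXiv:2109.01064, 2021.

\bibitem{DMR} L.~Devroye, A.~Mehrabian and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

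\bibitem{DWYZ} N.~Doss, Y.~Wu, P.~Yang and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.

\bibitem{GBRSS} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{JG} J.~Jung and C.~Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.

\bibitem{Kel} O.~D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.} 27, 1928.

\bibitem{LM} A.~Liu and A.~Moitra. Learning GMMs with nearly optimal robustness guarantees. arXiv:2104.09665, 2021.

\bibitem{Naz} F.~L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5, 1993.

\bibitem{Nel} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

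\bibitem{NLRH1} H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

\bibitem{NLRH2} H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005, 2026.

\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.

\bibitem{VP} M.~Voorhoeve and A.~J. van der Poorten. Wronskian determinants and the zeros of certain functions. \emph{Indag. Math.} 37, 1975.

\bibitem{YS} S.~J. Yakowitz and J.~D. Spragins. On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 1968.

\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:one}}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:trig}]
With $z=e^{\ii\theta}$, write $P=\alpha z^{-N}\prod_l(z-z_l)$, with at most $2N$ factors. Part (a) is the maximum principle, applied to $z^NP$ inside the unit circle and to $z^{-N}P$ outside it.

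On the unit circle, the mean of $\log|z-z_l|$ is $\log\max\{1,|z_l|\}$, while $|z-z_l|\le2\max\{1,|z_l|\}$. This proves the first assertion of (b). The second follows from $\av{\log|P|}\le\frac12\log t+\frac12\log\|P\|_\infty$.

For (c), differentiate the factorization logarithmically, and use $|1-e^{\ii\omega}|^{-1}\le C+C/\operatorname{dist}(\omega,2\pi\mathbb Z)$ for complex $\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Discarding the other terms and translating, we may assume that $A=[n]$, $u\not\equiv0$ and $J=[-\pi/6,\pi/6]$. Let $\mathbb D_t$ be the closed disc of radius $t$ about $0$, and put $\tau=n^{5/2}+M$. We first prove the doubling inequality
\begin{equation}\label{eq:doubling}
\max_{\mathbb D_4}|u|\le e^{C\tau}\max_{\mathbb D_1}|u| .
\end{equation}
Let $y_j=\cL_{[j]}u$ and $r_j=r_{[j-1],j}$. Then $y_0=u$ and $y_n=0$, and Eq.~\eqref{eq:frob} gives the linear system
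\begin{equation}\label{eq:system}
y_{j-1}'=r_jy_{j-1}+y_j,\qquad j\in[n].
\end{equation}
Let $\mathcal Z$ be the multiset of zeros of $P_{[1]},\dots,P_{[n]}$ in $\mathbb D_7$, so that $|\mathcal Z|\le Cn^3$. Define
\[
H(\theta)=\sum_{\zeta\in\mathcal Z}\frac{\mathbf 1\{|\theta-\zeta|\le n^{-1/2}\}}{|\theta-\zeta|}.
\]
By parts (a) and (c) of Lemma~\ref{lem:trig}, $\max_j|r_j|\le C(\tau+H)$ on $\mathbb D_6$. The integral of $H$ over the plane is $2\pi n^{-1/2}|\mathcal Z|\le Cn^{5/2}$. By Fubini's theorem and Markov's inequality, we can choose
\begin{itemize}
\item a line $\operatorname{Im}\theta=s$ with $s\in[0,1/2]$, at distance at least $2cn^{-3}$ from $\mathcal Z$, and
\item a circle $|\theta|=t$ with $t\in[4,5]$, disjoint from $\mathcal Z$,
\end{itemize}
such that the integral of $H$ along each of them is at most $Cn^{5/2}$. Starting at $\ii s$, follow the line to the circle and then go around the circle. Gr\"onwall's inequality for Eq.~\eqref{eq:system} and the maximum principle give
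\[
\max_{\mathbb D_4}|u|\le e^{C\tau}\max_j|y_j(\ii s)| .
\]
For small $c$, the disc of radius $cn^{-3}$ about $\ii s$ lies in $\mathbb D_1$. On this disc $|r_j|\le C(M+n^5)$. Apply Cauchy's estimate to $y_j=y_{j-1}'-r_jy_{j-1}$ on $n$ successively smaller discs. This yields
\[
|y_j(\ii s)|\le\big(C(M+n^5)\big)^n\max_{\mathbb D_1}|u|\le(Cn^5)^ne^M\max_{\mathbb D_1}|u|,
\]
and Eq.~\eqref{eq:doubling} follows.

Now let $\psi=\log(\max_{\mathbb D_4}|u|)-\log|u|$. By the Poisson--Jensen formula, $\psi$ is the sum of a nonnegative harmonic function and of the Green functions $\mathsf G(\cdot,\zeta)$ of $\mathbb D_4$, where $\zeta$ runs over the zeros of $u$ inside $\mathbb D_4$. By Eq.~\eqref{eq:doubling}, $\psi(\theta_1)\le C\tau$ at some $\theta_1\in\mathbb D_1$.

The average of each summand over $J\subset\mathbb D_1$ is at most $C$ times its value at $\theta_1$. For the harmonic part and for $|\zeta|\ge2$, this is Harnack's inequality in $\mathbb D_2$. For $|\zeta|<2$, it holds because $\int_J\mathsf G(\theta,\zeta)\,d\theta\le C$ and $\mathsf G(\theta_1,\zeta)\ge c$. Hence the average of $\psi$ over $J$ is at most $C\tau$. Finally, $\|u\|_*\le\max_{\mathbb D_4}|u|$ by periodicity, since $\pi^2+2^2<4^2$.
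\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Translate so that $\mu=0$, and choose the sign of $m'$ so that $m^Tm'\ge0$. For any vectors $x,y$, the matrix $xx^T-yy^T$ is the symmetric part of $(x-y)(x+y)^T$. Its Frobenius norm is therefore $\asymp|x-y||x+y|$. Applying this to $m,m'$, and then to $m^{\otimes2},m'^{\otimes2}$, gives
\begin{equation}\label{eq:tensors}
\|T\|_F\asymp\min\{1,r\}|m-m'|,\qquad\|m^{\otimes4}-m'^{\otimes4}\|_F\asymp r^3|m-m'| .
\end{equation}
In particular, Eq.~\eqref{eq:shared} follows from the general statement. Define
\[
\Psi=|\mu'|+\|I-\Sigma'+T\|_F+\min\{1,r^2\}\|T\|_F,\qquad
\Psi_0=|\mu'|+\|I-\Sigma'\|_F+|m-m'| .
\]
By Eq.~\eqref{eq:tensors}, we always have $\Psi\lesssim\Psi_0$, and $\Psi\asymp\Psi_0$ when $r\ge\delta$.

\begin{claim}\label{cl:local}
If $r$, $|\mu'|$ and $\|I-\Sigma'\|_F$ are below a small absolute constant, then $\|F/\gamma\|_{2,\gamma}\asymp\Psi$.
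\end{claim}

\begin{proof}
Let $\Phi(z)=e^{-z^Tz/2}\int e^{z^Tx}F(x)\,dx$. Let $Z$ be a standard complex Gaussian vector, and write $\|\Phi\|^2=\E|\Phi(Z)|^2$. Expanding $F/\gamma$ in Hermite polynomials gives the Bargmann isometry $\|F/\gamma\|_{2,\gamma}=\|\Phi\|$. Homogeneous polynomials of different degrees are orthogonal for this norm. The polynomial defined by a symmetric $l$-tensor has norm $\sqrt{l!}$ times the Frobenius norm of the tensor.

Put
\[
W=I-\Sigma'+mm^T-m'm'^T,\qquad
Q(z)=\mu'^Tz-\tfrac12z^TWz,\qquad
\chi(t)=e^{-t^2/2}\cosh t=1-\tfrac{t^4}{12}+\cdots .
\]
Then $\Phi=\Phi_1+\Phi_2$, where
\[
\Phi_1=e^{(m^Tz)^2/2}\big(\chi(m^Tz)-\chi(m'^Tz)\big),\qquad
\Phi_2=e^{(m^Tz)^2/2}\chi(m'^Tz)\big(1-e^{Q(z)}\big).
\]
We have $|\chi(t)|\le e^{|t|^2}$, $|\chi'(t)|\le C|t|^3e^{|t|^2}$ and $|1-e^Q|\le|Q|e^{|Q|}$. The linear and quadratic forms that occur are small in Frobenius norm, so the exponential factors have bounded moments of any prescribed order. H\"older's inequality therefore gives
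\[
\|\Phi_1\|\lesssim r^3|m-m'|,\qquad\|\Phi_2\|\lesssim|\mu'|+\|W\|_F .
\]
The parts of $\Phi$ of degrees one and two are $-\mu'^Tz$ and $\frac12z^TWz-\frac12(\mu'^Tz)^2$. Hence $|\mu'|+\|W\|_F\lesssim\|\Phi\|$, and so also $\|\Phi_1\|\le\|\Phi\|+\|\Phi_2\|\lesssim\|\Phi\|$. The part of $\Phi_1$ of degree four is $((m'^Tz)^4-(m^Tz)^4)/12$. With Eq.~\eqref{eq:tensors}, we conclude that
\[
\|\Phi\|\asymp|\mu'|+\|W\|_F+r^3|m-m'| .
\]
The right side is $\asymp\Psi$, because $\|W-(I-\Sigma'+T)\|_F\le r^2\|T\|_F\asymp r^3|m-m'|$.
\end{proof}

For the upper bound we may assume $\Psi\le\delta$. If $r\ge\delta$, the triangle inequality and Lemma~\ref{lem:single} give $\tv{f-f'}\lesssim\Psi_0\lesssim\Psi$. If $r<\delta$, then Claim~\ref{cl:local} applies, and $\|F\|_1\le\|F/\gamma\|_{2,\gamma}\lesssim\Psi$.

For the lower bound we use Lemma~\ref{lem:cluster} with $n\le4$.

\paragraph{Case 1 (one cluster).} By Lemma~\ref{lem:single}, the quantities $r$, $|\mu'|$ and $\|I-\Sigma'\|_F$ are $O(\delta)$. Also $\tv{\gamma-\cN(m,I)}\le\tv{\cN(-m,I)-\cN(m,I)}\le\delta$, so $\gamma$ is within $2\delta$ of every component. Lemma~\ref{lem:cluster} and Claim~\ref{cl:local} give $\|F\|_1\gtrsim\|F/\gamma\|_{2,\gamma}\gtrsim\Psi$.

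\paragraph{Case 2 (several clusters).} Lemma~\ref{lem:cluster} and the Cauchy--Schwarz inequality give $\|F\|_1\gtrsim\|F_A\|_1$ for every cluster $A$. If $f$ and $f'$ assign different weights to some cluster $A$, then $\|F_A\|_1\ge1/2$ and we are done.

Otherwise there are exactly two clusters, each with one component of $f$ and one of $f'$. For one of the choices $m''=\pm m'$, Lemma~\ref{lem:single} then gives
\[
\|F\|_1\gtrsim\min\big\{1,\ \|I-\Sigma'\|_F+|\mu'+m''-m|+|\mu'-m''+m|\big\}.
\]
Since $|m-m''|\ge|m-m'|$, the right side is $\gtrsim\min\{1,\Psi_0\}\gtrsim\min\{1,\Psi\}$. \qed

\end{document}
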